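# The exact convergence rate of policy iteration for robust nonstationary Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinha and Ghate gave a finitely implementable policy iteration algorithm for robust nonstationary Markov decision processes (MDPs). They proved that its cost-to-go functions converge to the optimum, but gave no rate. We determine the rate of their algorithm, without modifying it. For a fixed discount factor $\lambda$ and fixed numbers $S\ge5$ of states and $A\ge2$ of actions, the worst-case error after $k$ iterations is $\lambda^{\Theta(\sqrt{k/\log k})}$. The upper bound holds for arbitrary compact uncertainty sets. The lower bound holds on a single MDP, for all large $k$ and every way of breaking ties. We also show that the algorithm's policies can oscillate forever, and we give a monotone variant whose policies converge even when there are many optima.

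## 1 Introduction

Simple policy iteration improves a policy by changing one action at a time. Under Dantzig's rule, it makes the change with the largest one-step gain. On a finite stationary discounted MDP, the error of this method decreases geometrically; see Ye [17] and Scherrer [14]. Related complexity bounds are known for policy iteration in turn-based games [6] and in finite robust MDPs [1, 18]. In a robust MDP, an adversary selects the transition probabilities from given uncertainty sets [7, 11].

When the data vary over an infinite horizon, even one policy cannot be evaluated exactly in finite time. Ghate and Smith [5] overcame this by lengthening a truncation horizon until some change of action is certain to be an improvement. Sinha and Ghate [16] extended the method to robust nonstationary MDPs. They proved that the costs converge monotonically to the optimal costs [16, Theorem 3.7] and that the policies approach the set of optimal policies [16, Theorem 3.8]. Countable-state models are treated in [8, 15]. To our knowledge, no convergence rate has been published for the algorithms of [5, 16]. The finite-state bounds do not apply, since these algorithms have infinitely many period-state pairs, weight their gains by period, and keep changing the horizon.

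We show that the algorithm of [16] needs, in the worst case,

$$\Theta\big(\log^2(1/\epsilon)\,\log\log(1/\epsilon)\big)$$

iterations to reach error $\epsilon$, for fixed $S\ge5$, $A\ge2$ and $\lambda$ (Theorem 3.8). The upper bound is explicit and needs no assumption beyond those of [16]. We also strengthen the policy result. Sinha and Ghate remark that one cannot expect more than subsequential convergence in general. We confirm this for their algorithm (Proposition 3.9), but show that a different monotone switching rule makes the whole sequence converge (Theorem 3.10).

The upper bound starts from two ideas of Ye [17]: the sum of the errors serves as a potential, and a nearly optimal policy cannot use a badly suboptimal action. The potential alone gives $O(\log^3(1/\epsilon))$ iterations here. We improve this by charging the error at each scale to individual actions, and showing that each action contributes substantially at only $O(\log\log(1/\epsilon))$ scales. The lower bound shows that this accounting is tight.

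Our construction has precedents. Fearnley and Savani [4] encode computations in MDPs, and both they and Disser and Mosis [3] use transition probabilities to control the order of Dantzig's switches. Mei [10] and Qiao and Yao [12] use an opponent to limit the visible gain of a switch. Those lower bounds concern finite problems that are undiscounted or have discount factors tending to one. Ours has five states per period and any fixed discount factor.

## 2 Problem setup and algorithms

We use the model of [16]. The periods are $n=1,2,\ldots$, the state set $\mathcal S$ has $S$ elements, and the actions are $1,\ldots,A$ with $A\ge2$. After action $a$ is chosen in state $s$ in period $n$, nature selects the distribution of the next state $s'$ from a nonempty compact set $\mathcal P^a_{n,s}$. Its choices for different triples $(n,s,a)$ do not constrain one another. The cost is $c_n(s,a,s')\in[0,c]$, and the discount factor is $\lambda$. To exclude trivial cases, let $c>0$ and $0<\lambda<1$.

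A policy $\pi$ assigns an action $\pi_n(s)$ to every pair $(n,s)$. Its worst-case cost-to-go is $v^\pi_n(s)$, and the optimal cost-to-go is $v^*_n(s)$. We discount everything to period 1, and put

$$u^\pi_n=\lambda^{n-1}v^\pi_n,\qquad u^*_n=\lambda^{n-1}v^*_n,\qquad \tau_m=\frac{c\lambda^m}{1-\lambda},\qquad\tau_\infty=0 .$$

Thus $0\le u_n^*\le u^\pi_n\le\tau_{n-1}$. For $f\in\mathbb R^{\mathcal S}$, let

$$T_{n,s,a}f=\max_{p\in\mathcal P^a_{n,s}}\sum_{s'}p(s')\big[\lambda^{n-1}c_n(s,a,s')+f(s')\big].$$

The robust dynamic programming equations ([7]; see [16, (1)–(2)]) become

$$u^\pi_n(s)=T_{n,s,\pi_n(s)}u^\pi_{n+1},\qquad u^*_n(s)=\min_aT_{n,s,a}u^*_{n+1}.\tag{1}$$

Directly from the definition, for real $\alpha,\beta$,

$$\alpha\le f-f'\le\beta\ \text{ in every coordinate}\quad\Longrightarrow\quad\alpha\le T_{n,s,a}f-T_{n,s,a}f'\le\beta.\tag{2}$$

The $m$-horizon values $u^{\pi,m}$ and $u^{*,m}$ are zero in period $m+1$ and satisfy (1) for $n\le m$. The case $m=\infty$ means the untruncated values, and we then omit the superscript $m$. For $\sigma\in\{\pi,*\}$ and $n\le m$, let $Q^{\sigma,m}_n(s,a)=T_{n,s,a}u^{\sigma,m}_{n+1}$. The *gain* and the *gap* of an action are, respectively,

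$$G^{\pi,m}_n(s,a)=u^{\pi,m}_n(s)-Q^{\pi,m}_n(s,a),\qquad\Delta^m_n(s,a)=Q^{*,m}_n(s,a)-u^{*,m}_n(s)\ge0.$$

We measure the error of a policy by

$$E_n(\pi)=\max_s\big(u^\pi_n(s)-u^*_n(s)\big),\qquad\mathcal E(\pi)=\sup_nE_n(\pi).$$

Then $0\le v^\pi_n(s)-v^*_n(s)\le\lambda^{1-n}\mathcal E(\pi)$ for all $n$ and $s$.

The following is Algorithm 1 of [16]. The quantity denoted there by $\gamma^{k,m}_n(s,a)$ is $-G^{\pi^k,m}_n(s,a)$.

> **Algorithm 1 (Sinha and Ghate).** Let $\pi^1$ use action 1 everywhere, and let $n(0)=1$. For $k=1,2,\ldots$:
>
> (a) Set $m=n(k-1)$.
>
> (b) Find a triple $(n,s,a)$ with $n\le m$ that maximizes $G^{\pi^k,m}_n(s,a)$.
>
> (c) If the maximum is at most $\tau_m$, increase $m$ by one and return to (b).
>
> (d) Set $m(k)=m$ and $n(k)=n$. Obtain $\pi^{k+1}$ from $\pi^k$ by using action $a$ at $(n,s)$.

A *run* is an execution with any choice of maximizers. If iteration $k$ never ends, we set $m(k)=\infty$ and $\pi^{k'}=\pi^k$ for all $k'>k$. Our proofs also apply if step (a) sets $m=1$, as in [5].

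The variant for policy convergence replaces an action only when that action is also known to be nonoptimal.

> **Algorithm 2.** Start with the policy $\pi$ that uses action 1 everywhere. For $m=1,2,\ldots$, perform the following *pass*. While some triple $(n,s,b)$ with $n\le m$ satisfies
>
> $$\Delta^m_n(s,b)=0,\qquad\Delta^m_n(s,\pi_n(s))>\tau_m,\qquad G^{\pi,m}_n(s,b)>\tau_m,$$
>
> choose one such triple and replace $\pi_n(s)$ by $b$.

Here too, $\pi^k$ denotes the policy after $k-1$ switches, and the last policy is repeated if the switches cease. The middle condition is an action elimination test in the tradition of MacQueen [9] and Bès and Lasserre [2]. Selection rules for problems with multiple optima have also been studied before; see Ryan, Bean and Smith [13]. Algorithm 2 combines policy convergence with an improvement at every switch.

## 3 Convergence results

The main results are Theorems 3.8 and 3.10. Lemmas 3.1–3.4 prepare the upper bound, and Lemmas 3.5–3.7 prepare the lower bound.

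The first two lemmas extend [16, Lemmas 3.2 and 3.4] to comparisons between two finite horizons.

**Lemma 3.1.** *Let $n\le m\le M\le\infty$ with $m$ finite, and let $\sigma\in\{\pi,*\}$. The differences $u^{\sigma,M}_n(s)-u^{\sigma,m}_n(s)$ and $Q^{\sigma,M}_n(s,a)-Q^{\sigma,m}_n(s,a)$ lie in $[0,\tau_m-\tau_M]$. Hence each gain and each gap changes by at most $\tau_m-\tau_M$ when the horizon changes from $m$ to $M$.*

*Proof.* We have $u^{\sigma,m}_{m+1}=0$ and $0\le u^{\sigma,M}_{m+1}\le\sum_{i=m+1}^Mc\lambda^{i-1}=\tau_m-\tau_M$. Backward induction using (2) proves the first claim. A gain or a gap is a difference of two such quantities, which gives the second. □

The test in Algorithm 1 gives no positive lower bound on the size of the infinite-horizon improvement. It does give one at every finite horizon $M\ge m$.

**Lemma 3.2.** *Suppose $n\le m$ and $G^{\pi,m}_n(s,b)>\tau_m$. Let $\pi'$ be obtained from $\pi$ by using $b$ at $(n,s)$. For every $M$ with $m\le M\le\infty$, we have $u^{\pi',M}\le u^{\pi,M}$ everywhere, and*

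$$u^{\pi',M}_n(s)<u^{\pi,M}_n(s)-\tau_M.$$

*Proof.* Values after period $n$ are unchanged, as are those of the other states in period $n$. The value at $(n,s)$ falls by $G^{\pi,M}_n(s,b)$, which exceeds $\tau_M$ by Lemma 3.1. By (2), no earlier value increases. □

In particular, the costs and the error $\mathcal E$ are nonincreasing under both algorithms.

Call $\pi$ *$m$-stable* if $G^{\pi,m}_n(s,a)\le\tau_m$ for all $n\le m$, $s$ and $a$. Every policy is $0$-stable. The next lemma shows that the error added in one period is limited both by the available gains and by the gaps of the actions in use.

**Lemma 3.3.** *For every policy $\pi$, pair $(n,s)$ and action $b$,*

$$\Delta_n(s,\pi_n(s))\le u^\pi_n(s)-u^*_n(s)\le E_{n+1}(\pi)+G^\pi_n(s,b)+\Delta_n(s,b).\tag{3}$$

*If $\pi$ is $m$-stable, then*

$$\mathcal E(\pi)\le\tau_m+\sum_{n=1}^m\max_s\min\{2\tau_m,\Delta_n(s,\pi_n(s))\}\le(2m+1)\tau_m.\tag{4}$$

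*Proof.* By definition,

$$u^\pi_n(s)-u^*_n(s)=G^\pi_n(s,b)+\big[Q^\pi_n(s,b)-Q^*_n(s,b)\big]+\Delta_n(s,b).$$

By (2), the bracket lies in $[0,E_{n+1}(\pi)]$. Since $G^\pi_n(s,\pi_n(s))=0$, both inequalities in (3) follow.

Let $\pi$ be $m$-stable and $n\le m$. Lemma 3.1 gives $G^\pi_n(s,b)\le2\tau_m$ for every $b$. Apply (3) once with an action of gap zero and once with $b=\pi_n(s)$. This gives

$$E_n(\pi)\le E_{n+1}(\pi)+\max_s\min\{2\tau_m,\Delta_n(s,\pi_n(s))\}.$$

Summing, and using $E_n(\pi)\le\tau_m$ for $n>m$, proves (4). □

Fix a run of Algorithm 1, and let $k_m$ be the first iteration $k$ with $m(k)>m$. Thus $1=k_0\le k_1\le\cdots$. The next lemma contains the counting argument.

**Lemma 3.4.** *Each $k_m$ is finite, and $\pi^{k_m}$ is $m$-stable. For every integer $M\ge1$,*

$$k_M\le4\lambda^{-1}S^2AM^2\log_2(16M).$$

*Proof.* For $m\ge1$, consider the nonnegative potential

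$$\Phi_m(\pi)=\sum_{n=1}^m\sum_s\big(u^{\pi,m}_n(s)-u^{*,m}_n(s)\big).$$

By Lemma 3.1, $\Phi_m(\pi)\le Sm(\mathcal E(\pi)+\tau_m)$. Each iteration $k<k_m$ has $m(k)\le m$, so it lowers $\Phi_m$ by more than $\tau_m$ by Lemma 3.2. Hence $k_m$ is finite, and

$$k_m-k_l\le Sm\left(1+\frac{\mathcal E(\pi^{k_l})}{\tau_m}\right)\qquad(0\le l<m).\tag{5}$$

Iteration $k_m$ starts at the horizon $n(k_m-1)\le m$ and goes past horizon $m$ without switching. Therefore $\pi^{k_m}$ is $m$-stable.

Let $H$ be the least positive integer with $\lambda^H\le1/2$, so that $\lambda^H>\lambda/2$. Let $I$ be the set of multiples of $H$ in $\{0,\ldots,M-1\}$. Sum (5) over $l\in I$, with $m=\min\{l+H,M\}$. Since $\tau_m\ge\lambda\tau_l/2$ and $|I|\le M$,

$$k_M-1\le SM\left(M+\frac2\lambda\sum_{l\in I}\frac{\mathcal E(\pi^{k_l})}{\tau_l}\right).\tag{6}$$

Define $\phi(\xi)=\min\{\xi,2\}$ for $0\le\xi\le2M$, and $\phi(\xi)=0$ for $\xi>2M$. For $l\in I$, (3) and (4) show that every action used by $\pi^{k_l}$ has gap at most $(2l+1)\tau_l\le2M\tau_l$. So (4) gives

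$$\frac{\mathcal E(\pi^{k_l})}{\tau_l}\le1+\sum_{n=1}^M\sum_{s,a}\phi\!\left(\frac{\Delta_n(s,a)}{\tau_l}\right).$$

Fix $(n,s,a)$. A zero gap contributes nothing. For a positive gap, the argument of $\phi$ at least doubles from one element of $I$ to the next. The arguments that are at most 2 therefore contribute at most 4 in total. At most $1+\log_2M$ arguments lie in $(2,2M]$, and each contributes 2. Consequently,

$$\sum_{l\in I}\frac{\mathcal E(\pi^{k_l})}{\tau_l}\le M+2MSA(3+\log_2M).$$

Substitution in (6) yields $k_M-1\le\lambda^{-1}SM^2\big[3+4SA(3+\log_2M)\big]$, which implies the claim. □

We turn to the lower bound. It is easiest to describe backward induction as a program with one register for each state.

A *program* is a finite list of instructions acting on five registers $x,x',y_0,y_1,z$, all initially zero. Each instruction overwrites one register using one of two *options*, written "first $\mid$ second". An option is either

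- a convex combination of registers plus a constant in $[0,1]$, or
- an expression $\max\{f,f'+R\}$, where $f,f'$ are distinct registers and $R\in[0,1]$.

If only one option is displayed, the two coincide. A *setting* selects an option for every instruction, and its *output* is the final content of $x$. The *gain* of an instruction is the value of its selected option minus the smaller of its two option values, at the moment it is executed. A *greedy run* starts with all first options and repeatedly switches an instruction whose gain is positive and maximal. The program is re-evaluated after each switch.

For an integer $d\ge1$, we define a program $P_d$. Its parameters are

$$K=20\cdot2^d,\qquad B=2^{d+2},\qquad\alpha_t=2^{-t-3}\quad(1\le t\le d),$$

$$R_i=(2B)^{-i}\quad(1\le i\le d+1),\qquad R_{d+2}=R_{d+3}=0.$$

Subscripts of $y$ are read modulo 2. The program begins with the following list, called the *first copy*.

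1. Execute $y_0\leftarrow x$ and $y_1\leftarrow x$.
2. For $i=1,\ldots,d+1$, execute $B$ *sources of rank $i$*:
$$y_i\leftarrow\ y_i+(R_i-R_{i+2})/B\ \mid\ y_i.$$
3. Execute $K$ *rounds*, each consisting of (a) followed by (b).

   (a) For $i=1,\ldots,d+1$, execute a *lift of rank $i$*:
$$y_i\leftarrow\ \max\{y_i,x+R_i\}\ \mid\ y_i.$$
   (b) For $t=1,\ldots,d$, execute a *mixer of level $t$*,
$$z\leftarrow\ (1-\rho)x+\rho y_1\ \mid\ (1-\rho)x+\rho y_0,$$
   followed at once by $x\leftarrow(1-\alpha_t/\rho)x+(\alpha_t/\rho)z$.

Next comes a *second copy*, with $x'$ in place of $x$. The program ends with $dK$ *comparators* $z\leftarrow x\mid x'$. All loops are unrolled, so each occurrence of an instruction has its own option.

Each mixer has its own *priority* $\rho$. The $2K$ mixers of level $t$ receive distinct priorities in $(2^{-t-1},2^{-t}]$. In decreasing order of priority, they form $2^d$ consecutive *groups* of 40. Each group consists of 10 mixers from the first copy, then 20 from the second, then 10 from the first.

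The idea is that $d$ levels and $d$ ranks produce $d^2$ different scales $\alpha_tR_i$, using only $O(d)$ instructions per round. At each scale, the two copies overtake each other repeatedly, and all comparators must follow.

Call a source or lift *on* if its first option is selected, and *off* otherwise. One that is off has gain zero. The two copies do not affect each other, and a comparator affects neither the output nor the gain of another instruction.

Within either copy, let $x^r$ and $y_i^r$ denote the contents of its accumulator ($x$ or $x'$) and of $y_i$ after round $r$. Round 0 means the end of step 2, so $x^0=0$. A mixer that reads $y_i$, together with the next instruction, replaces $x$ by $(1-\alpha_t)x+\alpha_ty_i$. Thus its priority scales its gain but has no effect on the accumulator. If the level-$t$ mixer of round $r$ reads $y_{i(t)}$, then

$$x^r-x^{r-1}=\sum_{t=1}^d\omega_t\big(y^r_{i(t)}-x^{r-1}\big),\qquad\omega_t=\alpha_t\prod_{t'>t}(1-\alpha_{t'}).\tag{7}$$

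Since $\sum_t\alpha_t<1/8$, we have $\frac78\alpha_t\le\omega_t\le\alpha_t$.

The next lemma explains why costly lifts can stay on: the previous round has already raised the register almost as high.

**Lemma 3.5.** *Let $1\le j\le d$. Suppose that all sources and lifts of rank at least $j$ in a copy are on. Then the following hold in that copy.*

1. *For $r\ge1$ and $j\le i\le d+1$, we have $y^r_i\ge x^{r-1}+R_i$. Also, $x^r\ge x^{r-1}$.*
2. *A lift of rank at least $j$ has gain zero in round 1, and gain at most $x^{r-1}-x^{r-2}$ in round $r\ge2$.*
3. *Let $i\in\{j,j+1\}$, and consider any point in round $r$. If all earlier sources and lifts of ranks $i-2,i-4,\ldots$ are off, then $y_i\le x^{r-1}+R_i$ at that point.*

*Proof.* Lifts never decrease a register, so the first inequality follows from their definition. It applies to both parities, and (7) then gives $x^r\ge x^{r-1}$.

For $i\ge j$, the sources of ranks $i,i+2,\ldots$ add exactly $R_i$ to $y_i$. A lift of rank $i$ therefore finds $y_i\ge R_i$ in round 1. In round $r\ge2$, it finds $y_i\ge x^{r-2}+R_i$ by part 1. Its gain is the positive part of $x^{r-1}+R_i-y_i$, which proves part 2.

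Under the hypothesis of part 3, $y_i^0=R_i$. Each lift that has raised $y_i$ since then set it to $x^{r'-1}+R_{i'}$ for some $r'\le r$ and $i'\ge i$. This is at most $x^{r-1}+R_i$. □

We can now follow every greedy run of $P_d$.

**Lemma 3.6.** *After any greedy run of $P_d$ with at most $20d^34^d$ switches, the output is at least $R_{d+1}$.*

*Proof.* For $1\le j\le d$, say that *stage $j$ starts* when the sources and lifts of rank less than $j$ are off, the others are on, and every mixer reads $y_j$. Stage 1 starts at the initial setting. Put $D=R_j-R_{j+1}$. Since $R_j=2BR_{j+1}$,

$$R_{j+1}\le2^{-d-2}D,\qquad R_j/B\le2^{-d-1}D,\qquad(R_j-R_{j+2})/B>R_{j+1}.\tag{8}$$

*First part of the stage.* Suppose that no source or lift has changed since the stage started. By parts 1 and 3 of Lemma 3.5,

$$y^r_j=x^{r-1}+R_j,\qquad y^r_{j+1}=x^{r-1}+R_{j+1}\qquad(r\ge1)\tag{9}$$

in both copies. A mixer thus has gain $\rho D$ if it reads $y_j$, and gain zero otherwise.

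Suppose some mixer still reads $y_j$, and let $t$ be the smallest level of such a mixer in either copy. The largest mixer gain then lies in $(2^{-t-1}D,2^{-t}D]$. By (8), every source has gain at most $2^{-t-1}D$. By (7)–(9),

$$x^r-x^{r-1}\le R_{j+1}+D\sum_{t'\ge t}\alpha_{t'}\le2^{-d-2}D+2^{-t-2}D\le2^{-t-1}D.$$

Part 2 of Lemma 3.5 gives the same bound for the gain of every lift. It follows that, apart from comparators, the run switches the mixers to $y_{j+1}$ in decreasing order of priority. It changes no source or lift until all mixers have switched.

By (7) and (9), switching a level-$t$ mixer lowers the final accumulator of its copy by exactly $\omega_tD$. The final values of $x$ and $x'$ are equal at the start of the stage, and hence at the start of every group. After the 10th mixer switch of a group, $x-x'=-10\omega_tD$. After the 30th, $x-x'=10\omega_tD$. Now

$$10\omega_tD\ge\tfrac{70}{64}\,2^{-t}D>2^{-t}D.$$

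At these two moments, a comparator that selects the larger register has a greater gain than any mixer. Hence all comparators select $x$ when the 11th mixer switches, and all select $x'$ when the 31st switches. Each group therefore causes at least $dK$ comparator switches. There are $d2^d$ groups, so the first part of the stage contains at least $d^22^dK=20d^24^d$ switches.

*Second part of the stage, for $j<d$.* Consider any setting in which all mixers read $y_{j+1}$, ranks below $j$ are off, and ranks above $j$ are on. Apply Lemma 3.5 with $j+1$ in place of $j$. Together with (7), it gives

$$y^r_{j+1}=x^{r-1}+R_{j+1},\qquad y^r_j\ge x^{r-1},\qquad x^r-x^{r-1}\le R_{j+1}.$$

So every mixer, and every source or lift of rank other than $j$, has gain at most $R_{j+1}$.

If a source of rank $j$ is on, its gain exceeds $R_{j+1}$ by (8). Suppose instead that all these sources are off but some lift of rank $j$ is on. Take the first such lift in its copy, and let $r$ be its round. Part 3 of Lemma 3.5, with $i=j+2$, shows that $y_j\le x^{r-1}+R_{j+2}$ just before it. Its gain is therefore at least $R_j-R_{j+2}>R_{j+1}$.

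Thus, apart from comparators, the run turns off all sources and lifts of rank $j$ before changing anything else. Then stage $j+1$ starts.

By the end of the first part of stage $d$, at least $20d^34^d$ switches have been made. Up to that time, ranks $d$ and $d+1$ remain on. By (7) and part 1 of Lemma 3.5, the output remains at least $K\omega_1R_{d+1}\ge R_{d+1}$. □

We now place all the programs in one MDP. The length of $P_d$ is

$$\ell_d=2\big[2+(d+1)B+K(3d+1)\big]+dK=4+(148d+48)2^d,$$

so $\ell_d+1\le200d2^d$. Let $N_0=0$ and $N_d=N_{d-1}+\ell_d+1$. Then $N_d\le400d2^d$.

**Lemma 3.7.** *For every $\lambda\in(0,1)$ and $c>0$, there is a robust nonstationary MDP with five states, two actions and $v^*=0$ in which, for some state $x$, every run of Algorithm 1 satisfies*

$$v^{\pi^k}_1(x)\ge\frac{c\lambda^{N_d}}{\ell_d}\,2^{-(d+1)(d+3)}\qquad\text{whenever }d\ge1\text{ and }k\le20d^34^d.$$

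*Proof.* The states are the five registers. Call periods $N_{d-1}+1,\ldots,N_d$ *segment $d$*, and put $\delta_d=c\lambda^{N_d}/\ell_d$. In period $N_d$, every state moves to $x$ at zero cost under both actions.

Period $n=N_d-i$ represents the $i$th instruction of $P_d$. The four states that the instruction does not overwrite stay where they are, at zero cost under both actions. At the remaining state, action $a$ represents option $a$:

- For a convex combination plus a constant $b$, the uncertainty set contains only the vector of coefficients. The cost is $\lambda^{1-n}\delta_db$.
- For $\max\{f,f'+R\}$, the uncertainty set contains all distributions on $\{f,f'\}$. A transition to $f'$ costs $\lambda^{1-n}\delta_dR$, and other transitions cost zero.

All costs lie in $[0,c]$. Action 2 is always free, so $v^*=0$.

A policy determines a setting of each $P_d$. Let $N_d\le m\le\infty$. Induction on $i=0,\ldots,\ell_d$ gives

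$$u^{\pi,m}_{N_d-i}(s)=u^{\pi,m}_{N_d+1}(x)+\delta_d\cdot(\text{content of register }s\text{ after }i\text{ instructions}).\tag{10}$$

For such $m$, the largest gain in period $N_d-i$ is $\delta_d$ times the gain of the $i$th instruction.

Along any path, the discounted costs in segment $d$ total at most $\ell_d\delta_d\le\tau_{N_d}$. If $m<N_d$, every $m$-horizon gain in that segment is therefore at most $\tau_m$. So Algorithm 1 switches in segment $d$ only when $m(k)\ge N_d$. The switch then has positive gain, maximal within the segment. Hence the switches in segment $d$ form a greedy run of $P_d$, however they are interleaved with switches in other segments.

If $k\le20d^34^d$, Lemma 3.6 shows that the output of $P_d$ under $\pi^k$ is at least $2^{-(d+1)(d+3)}$. All outputs are nonnegative. Applying (10) with $m=\infty$ to segments $d,d-1,\ldots,1$ shows that $v^{\pi^k}_1(x)$ is at least $\delta_d$ times this output. □

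**Theorem 3.8 (Rate of Value Convergence).**

*(a) For every robust nonstationary MDP, every run of Algorithm 1 and every integer $M\ge1$,*

$$\mathcal E(\pi^k)\le(2M+1)\frac{c\lambda^M}{1-\lambda}\qquad\text{for all }k\ge4\lambda^{-1}S^2AM^2\log_2(16M).\tag{11}$$

*In particular, for every $k\ge256$ this error bound holds with*

$$M=\left\lfloor\frac1{2S}\sqrt{\frac{\lambda k}{A\log_2k}}\right\rfloor .$$

*(b) For every $S\ge5$, $A\ge2$, $\lambda\in(0,1)$ and $c>0$, there is a robust nonstationary MDP with a state $x$ such that, for all sufficiently large $k$, every run of Algorithm 1 satisfies*

$$\mathcal E(\pi^k)\ge v^{\pi^k}_1(x)-v^*_1(x)\ge\lambda^{300\sqrt{k/\log_2k}}.$$

*Hence, for fixed parameters as in (b), the worst-case error after $k$ iterations is $\lambda^{\Theta(\sqrt{k/\log k})}$. The worst-case number of iterations needed to reach error $\epsilon$ is $\Theta(\log^2(1/\epsilon)\log\log(1/\epsilon))$.*

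*Proof.* (a) By Lemma 3.4, the condition in (11) implies $k\ge k_M$, and $\pi^{k_M}$ is $M$-stable. Monotonicity and (4) give

$$\mathcal E(\pi^k)\le\mathcal E(\pi^{k_M})\le(2M+1)\tau_M.$$

For $k\ge256$, the displayed choice of $M$ satisfies $16M\le16\sqrt k\le k$. It therefore meets the condition in (11) if $M\ge1$. If $M=0$, the bound is $\mathcal E(\pi^k)\le\tau_0$, which always holds.

(b) Use the MDP of Lemma 3.7. If necessary, add cost-free absorbing states and duplicates of action 2, which do not affect its proof. Given $k$, let $d$ be the least positive integer with $k\le20d^34^d$. Then

$$5(d-1)^34^d<k\le20d^34^d.$$

As $k\to\infty$, we obtain $\log_2k=(2+o(1))d$ and $k/\log_2k\ge(5/2-o(1))d^24^d$. Thus, for large $k$,

$$N_d\le400d2^d\le260\sqrt{k/\log_2k}.$$

The remaining factor in Lemma 3.7 is $c\,2^{-(d+1)(d+3)}/\ell_d=2^{-O(\log^2k)}$. It exceeds $\lambda^{40\sqrt{k/\log_2k}}$ for large $k$, which proves (b).

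The final assertions follow from (a) and (b), since $\sqrt{k/\log k}=\Theta(L)$ is equivalent to $k=\Theta(L^2\log L)$. □

By (3), the policy $\pi^k$ in (11) uses no action whose gap exceeds $(2M+1)\tau_M$. This gives an explicit iteration after which any given nonoptimal action is never used, and so quantifies the last assertion of [16, Theorem 3.8]. Optimal actions, however, can alternate forever. The following example also shows that convergence can be slower than geometric without any uncertainty.

**Proposition 3.9.** *For every $\lambda\in(0,1)$ and $c>0$, there is a deterministic nonstationary MDP with three states and two actions on which every run of Algorithm 1 satisfies $\mathcal E(\pi^k)\ge2c(\lambda^2/3)^{\sqrt k+2}$ for all $k$, and the sequence $\pi^k$ does not converge pointwise.*

*Proof.* States $X$ and $Y$ are absorbing. From state $Z$, action 1 leads to $X$ and action 2 leads to $Y$. Let $\beta_j=c(\lambda^2/3)^j$, and let $W_j$ be $X$ for odd $j$ and $Y$ for even $j$. In periods $n=2j-1$ and $n=2j$, action 1 in state $W_j$ costs $\lambda^{1-n}\beta_j\le c$. Call these the two *charges of index $j$*. All other costs are zero, so $v^*=0$. Switching to action 2 removes a charge, and the algorithm never restores it.

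Suppose all charges of index below $j$ are gone and one of index $j$ remains. Every value $u^{\pi,m}_n(s)$ is then at most $2\sum_{i\ge j}\beta_i\le3\beta_j\le\tau_{2j}$, so the next switch has $m(k)>2j$. At that horizon, removing a charge of index $j$ has gain $\beta_j$, which exceeds the gain of removing any later charge. Charges are therefore removed in order of index.

Suppose further that both charges of index $j$ remain. In periods up to $2j-1$, the truncated value of $W_j$ is at least $2\beta_j$. That of $W_{j+1}$ is at most $2(\beta_{j+1}+\beta_{j+3}+\cdots)\le\frac34\beta_j$. Any pair $(n,Z)$ with $n\le2j-2$ that leads to $W_j$ thus offers a gain greater than $\beta_j$. So when the first charge of index $j$ is removed, all these pairs lead to $W_{j+1}$. They must all switch again before the first charge of index $j+1$ is removed.

At least $\sum_{i\le j}\big(2+(2i-2)\big)=j(j+1)$ switches therefore precede the first removal of index $j+1$. Taking $j=\lceil\sqrt k\rceil$ gives $\mathcal E(\pi^k)\ge2\beta_{j+1}$, which implies the stated bound. By Theorem 3.8(a), every charge is eventually removed. Hence the action at each pair $(n,Z)$ changes infinitely often. □

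Algorithm 2 removes this oscillation on every instance, with no uniqueness assumption.

**Theorem 3.10 (Policy Convergence).** *For every robust nonstationary MDP, each pass of Algorithm 2 is finite, and the action at each pair $(n,s)$ changes at most $A-1$ times in the entire execution. The costs $v^{\pi^k}_n(s)$ are nonincreasing in $k$ and converge to $v^*_n(s)$. The whole sequence $\pi^k$ converges pointwise to an optimal policy.*

*Proof.* Lemma 3.2 gives monotonicity. If action $a$ is abandoned at $(n,s)$ in pass $m$, then $\Delta^m_n(s,a)>\tau_m$. By Lemma 3.1, $\Delta^M_n(s,a)>0$ for all $M\ge m$, so $a$ is never installed there again. Each pair therefore changes at most $A-1$ times. It follows that each pass is finite and that $\pi^k$ has a pointwise limit $\bar\pi$.

Let $\pi$ be the policy at the end of pass $m$. Fix $n\le m$ and $s$, and choose $b$ with $\Delta^m_n(s,b)=0$. Since the pass has ended, either $\Delta^m_n(s,\pi_n(s))\le\tau_m$ or $G^{\pi,m}_n(s,b)\le\tau_m$. By Lemma 3.1, either

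$$\Delta_n(s,\pi_n(s))\le2\tau_m\qquad\text{or}\qquad G^\pi_n(s,b)+\Delta_n(s,b)\le3\tau_m.$$

Applying (3) with $\pi_n(s)$ or with $b$, respectively, gives $E_n(\pi)\le E_{n+1}(\pi)+3\tau_m$. Thus $\mathcal E(\pi)\le(3m+1)\tau_m$, and so $\mathcal E(\pi^k)\to0$.

For fixed $(n,s)$ and all large $k$, we have $\bar\pi_n(s)=\pi^k_n(s)$, so (3) gives $\Delta_n(s,\bar\pi_n(s))\le\mathcal E(\pi^k)$. Every action of $\bar\pi$ therefore has gap zero. By (3) again, $E_n(\bar\pi)\le E_{n+1}(\bar\pi)$ for all $n$. Since $0\le E_n(\bar\pi)\le\tau_{n-1}\to0$, all these errors vanish, and $\bar\pi$ is optimal. □

Theorem 3.10 does not provide a test for recognizing that an action has changed for the last time. As in [16], we have assumed throughout that nature's maximization problems are solved exactly.

Two questions about Algorithm 1 remain. We have not determined how the best constant in the exponent depends on $S$ and $A$, or on $\lambda$ when $\lambda$ is small. Also, the lifts in Lemma 3.7 use the adversary. Without uncertainty, Theorem 3.8(a) and Proposition 3.9 place the worst-case iteration count between the orders $\log^2(1/\epsilon)$ and $\log^2(1/\epsilon)\log\log(1/\epsilon)$, and we do not know whether the last factor is needed in that case.
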